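# A Short Proof of Global Convergence for the Adaptive Weighted Hybrid Conjugate Gradient Method on a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jong, Kim and Ri showed that their adaptive weighted hybrid conjugate gradient (AWHCG) method has bounded iterates, a bounded adaptive parameter, and gradient norms with lower limit zero. They assume that the objective is continuously differentiable, that the initial level set is bounded, and that the objective is twice continuously differentiable near this set. We give a short, self-contained proof. The usual reason why backtracking terminates also provides an open cover of the descent pairs (point, direction), and a finite subcover on a compact set gives the theorem. No Taylor expansion, mean value theorem, Lipschitz constant, Zoutendijk condition or subsequence is used. The proof needs only a continuously differentiable objective with bounded initial level set, and it shows that the whole gradient sequence tends to zero.

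**Keywords:** Conjugate gradient methods, Armijo rule, Global convergence, Finite subcover

## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in \mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g=\nabla f$. Norms are Euclidean, and we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

A conjugate gradient (CG) method for (1) takes steps

$$x_{k+1}=x_k+t_kd_k,\qquad k=0,1,\dots, \tag{2}$$

along directions built from $g_k$ and $d_{k-1}$. In this paper the step size comes from the rule of Armijo [2].

**Algorithm 1 (Backtracking line search)**

Given $\rho,\alpha\in(0,1)$, try $t=1,\alpha,\alpha^2,\dots$ in turn, and let $t_k$ be the first value for which

$$f(x_k+td_k)\le f_k+\rho t\,g_k^Td_k. \tag{3}$$

Jong, Kim and Ri [1] introduced the AWHCG method, which combines truncated forms of the Hestenes–Stiefel (HS) and Fletcher–Reeves (FR) parameters. Its direction adds an adaptive parameter $\lambda_k$ to a descent construction found in Zhang et al. [3] and Cheng [4]. Their main result [1, Theorem 2] assumes that the initial level set is bounded and that $f$ is $C^2$ near it. It states that $\{\lambda_k\}$ and $\{x_k\}$ are bounded and that $\liminf_{k\to\infty}\|g_k\|=0$. The proof passes through a step size estimate, a Zoutendijk condition and a contradiction.

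Several other arguments are known for descent methods with backtracking. Kamandi and Amini [5] choose the CG parameter proportional to $\|g_k\|/\|d_{k-1}\|$, obtain direction bounds like those in Lemma 1 below, and conclude by Lipschitz continuity of $g$. A textbook form of the Lipschitz argument is [6, Theorem 11.7]. For $C^1$ functions, Bertsekas [7, Proposition 1.2.1] uses the mean value theorem to show that gradient-related directions give stationary cluster points. Truong and Nguyen [8] note that backtracking steps stay away from zero on compact sets without stationary points.

The closest argument to ours is that of Fliege and Svaiter [9] for multicriteria steepest descent. They avoid the mean value theorem by holding a trial step fixed while passing to the limit along a subsequence. We borrow the fixed trial step from them. The principle that a locally uniform decrease forces convergence is also classical; see Polak [10].

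Our contribution is the proof, since the conclusion also follows from [7] once Lemma 1 is available. Each fixed trial step satisfies (3) strictly on an open set of pairs $(x,d)$, and a finite subcover by these sets replaces the usual analysis of rejected steps. No cited result is used.

Section 2 recalls the method and checks that it is well defined. Section 3 contains the convergence proof, Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2. THE ADAPTIVE WEIGHTED HYBRID CG METHOD

We restate the method of [1], using the abbreviation $\mu_k$.

**Algorithm 2 (AWHCG method)**

**Step 0.** Fix $x_0\in\mathbb R^n$, $\rho,\alpha\in(0,1)$ and $\lambda_0,\theta,w_1,w_2,\tau_1,\tau_2>0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** If $k=0$, put $d_0=-g_0$. Otherwise put $y_{k-1}=g_k-g_{k-1}$ and

$$\beta_k^{HS1}=\frac{y_{k-1}^Tg_k}{\max\{y_{k-1}^Td_{k-1},\ \tau_1\|g_k\|\|d_{k-1}\|\}},\qquad
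\beta_k^{FR1}=\frac{\|g_k\|^2}{\max\{\|g_{k-1}\|^2,\ \tau_2\|g_k\|\|d_{k-1}\|\}},$$

$$\beta_k=\max\{0,\min\{w_1\beta_k^{HS1},w_2\beta_k^{FR1}\}\},\qquad \mu_k=\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}, \tag{4}$$

$$\lambda_k=\max\{\lambda_{k-1},\ \theta-\mu_k\},\qquad d_k=-(\lambda_k+\mu_k)g_k+\beta_kd_{k-1}. \tag{5}$$

**Step 3.** Obtain $t_k$ from Algorithm 1 and $x_{k+1}$ from (2). Increase $k$ by one and return to Step 1.

**Remark 1.** The algorithm in [1] also stops when $\|g_k\|$ or the relative change in $f$ falls below a tolerance. These tests only truncate the sequence above, so we omit them when studying its limit.

**Lemma 1.** *Put $c=w_2/\tau_2$, $\bar\lambda=\max\{\lambda_0,\theta+c\}$ and $b=\bar\lambda+2c$. Whenever Step 2 is reached with $k\ge1$, it is well defined and*

$$\lambda_0\le\lambda_k\le\bar\lambda,\qquad g_k^Td_k=-\lambda_k\|g_k\|^2,\qquad \|d_k\|\le b\|g_k\|. \tag{6}$$

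**Proof.** We use induction on $k$. We have $g_{k-1}^Td_{k-1}<0$, by the choice of $d_0$ or by the induction hypothesis. Hence $d_{k-1}\neq0$ and all denominators are positive. By (4),

$$0\le\beta_k\le w_2\beta_k^{FR1}\le c\,\frac{\|g_k\|}{\|d_{k-1}\|},$$

so $|\mu_k|\le c$ by the Cauchy–Schwarz inequality. Now (5) gives $\lambda_0\le\lambda_k\le\bar\lambda$, and also

$$g_k^Td_k=-(\lambda_k+\mu_k)\|g_k\|^2+\mu_k\|g_k\|^2,\qquad \|d_k\|\le(\bar\lambda+c)\|g_k\|+c\|g_k\|.\qquad\square$$

**Lemma 2.** *The sets*

$$U_j=\{(x,d)\in\mathbb R^n\times\mathbb R^n:\ f(x+\alpha^jd)<f(x)+\rho\alpha^jg(x)^Td\},\qquad j=0,1,\dots,$$

*are open, and every pair $(x,d)$ with $g(x)^Td<0$ lies in at least one of them.*

**Proof.** The sets are open because $f$ and $g$ are continuous. If $g(x)^Td<0$, then

$$\lim_{j\to\infty}\frac{f(x+\alpha^jd)-f(x)}{\alpha^j}=g(x)^Td<\rho\,g(x)^Td,$$

so $(x,d)\in U_j$ for large $j$. $\square$

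Algorithm 1 accepts the first trial step that satisfies (3). Therefore

$$(x_k,d_k)\in U_j\quad\Longrightarrow\quad\text{Algorithm 1 stops with } t_k\ge\alpha^j. \tag{7}$$

In particular, every line search terminates and Algorithm 2 is well defined.

## 3. CONVERGENCE ANALYSIS

Besides the standing hypothesis $f\in C^1(\mathbb R^n)$, which is also made in [1], we need only the following part of [1, Assumption 1].

**Assumption 1.** *The set $L=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.*

**Theorem 1.** *Let $f\in C^1(\mathbb R^n)$ satisfy Assumption 1. Then in Algorithm 2 we have $\lambda_k\le\max\{\lambda_0,\theta+w_2/\tau_2\}$ for all $k$, and $\{x_k\}$ is bounded. Either the algorithm stops at a stationary point, or*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{8}$$

**Proof.** The bound on $\lambda_k$ is in (6). By (3), $\{f_k\}$ decreases, so the iterates stay in the compact set $L$. Thus $\{f_k\}$ and $\{g_k\}$ are bounded, and by (6) all the $d_k$ lie in some closed ball $B$.

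Let the run be infinite and fix $\eta>0$. By Lemma 2, the open sets $U_j$ cover the compact set

$$K=\{(x,d)\in L\times B:\ g(x)^Td\le-\eta\},$$

so $K\subset U_0\cup\dots\cup U_m$ for some $m$. Whenever $g_k^Td_k\le-\eta$, the pair $(x_k,d_k)$ lies in $K$. Then $t_k\ge\alpha^m$ by (7), and (3) gives

$$f_k-f_{k+1}\ge\rho\alpha^m\eta.$$

A bounded decreasing sequence can drop by this fixed amount only finitely often. Hence, by (6),

$$\lambda_0\|g_k\|^2\le-g_k^Td_k<\eta\qquad\text{for all large }k.$$

Since $\eta>0$ was arbitrary, (8) follows. $\square$

Theorem 1 contains every assertion of [1, Theorem 2], for all admissible parameters. The two remarks below play no part in its proof.

**Remark 2.** The bound for $\lambda_k$ given in the proof in [1] is $\theta+w_2/\tau_2$. The maximum with $\lambda_0$ is needed because $\lambda_0$ is arbitrary. Also, (6) is stated only for $k\ge1$ because $g_0^Td_0=-\|g_0\|^2$ for every choice of $\lambda_0$.

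**Remark 3.** If $f$ is also $C^2$ near $L$, the Zoutendijk condition [1, Theorem 1] can be recovered afterwards. Choose $r,M>0$ such that $f$ is $C^2$, with $\|\nabla^2f\|\le M$, within distance $r$ of $L$. By (6) and (8), $\|d_k\|\le r$ for all large $k$. For these $k$ and $0<t\le1$, Taylor's formula and (6) give

$$f(x_k+td_k)-f_k-\rho t\,g_k^Td_k\le t\left(\tfrac12Mb^2t-(1-\rho)\lambda_0\right)\|g_k\|^2.$$

Fix $j$ so that the bracket is negative at $t=\alpha^j$. Then $t_k\ge\alpha^j$ and $f_k-f_{k+1}\ge\rho\alpha^j\lambda_0\|g_k\|^2$ for all large $k$. Summation yields

$$\sum_{k}\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le\sum_k\|g_k\|^2<\infty.$$

## 4. COMPARISON WITH OTHER PROOFS

We know of no proof written for the AWHCG method other than the one in [1], so we also compare with the general arguments that can be adapted to it. Each needs direction bounds such as Lemma 1. Each also needs termination of the line search, which is the one-line limit in Lemma 2. Table 1 lists the work that remains after these common steps.

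**Table 1.** Work remaining after the direction bounds and termination of the line search

| Argument | Further calculus | Further steps |
|---|---|---|
| Jong, Kim and Ri [1] | Hessian bound, Taylor's formula | Step size estimate, Zoutendijk condition by cases, contradiction |
| Lipschitz argument [5, 6] | Lipschitz constant, quadratic upper estimate for $f$ | Separate treatment of full and reduced steps, step size estimate, resulting decrease of $f$ |
| Bertsekas [7] | Mean value theorem | Contradiction, subsequences, proof that the steps vanish, limit at the last rejected step |
| Fliege and Svaiter [9] | None | Subsequences, two cases for the limiting step size, limit at each fixed rejected step |
| Section 3 | None | One finite subcover, resulting decrease of $f$ |

The first two arguments carry a further obligation under the hypotheses of [1]. Second derivatives are available only near $L$, while the segment leading to a rejected trial point may leave that neighbourhood. A localization step is therefore needed, and the proof of [1, Lemma 3] does not supply one. The issue does not arise in the proof of Theorem 1, which estimates nothing along a segment.

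The arguments of [7, 9] rest on compactness, as ours does. They first reduce to a subsequence with vanishing steps and then examine the rejected trials along it. The covering argument removes both stages and gives (8) directly for the whole sequence. As in [7, 9], no explicit rate is obtained.

## 5. CONCLUSION

For a continuously differentiable objective with bounded initial level set, the convergence theorem for the AWHCG method follows from two observations. The truncation in the FR parameter bounds both $\lambda_k$ and $\|d_k\|/\|g_k\|$. On a compact set of descent pairs, finitely many trial steps suffice for the Armijo test. Together they prove the theorem of Jong, Kim and Ri without second derivatives and with a limit in place of the lower limit.
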